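\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathsf E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bT}{\mathbf T}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\ba}{\mathbf a}
\newcommand{\br}{\mathbf r}
\newcommand{\zd}{\zeta^{(d)}}

\begin{document}

\title{A short proof of the prediction formulas for processes with periodically correlated increments observed with noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luz and Moklyachuk gave formulas for the optimal linear estimate, and for its mean square error, of a functional of the future of a process with periodically correlated increments. The past of the process is observed in uncorrelated, periodically correlated noise. We give a short self-contained proof of their theorem. As in their work, the spectral densities are known and satisfy a minimality condition, and the functional satisfies a summability condition; both conditions are weakened. We replace each random variable by its cross-spectral density with the increments of the noisy process. The estimate is then read off from one orthogonal decomposition, and the error from the theorem of Pythagoras. The same decomposition gives a version of the formulas, without matrices, that needs no minimality condition.
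\end{abstract}

\section*{Introduction}

This article concerns the prediction of a functional $A\xi=\int_0^\infty a(t)\xi(t)\,dt$ of a process $\xi$ whose increments of order $d$ are periodically correlated. The data are the values of $\zeta=\xi+\eta$ on the negative half-line, where $\eta$ is a periodically correlated noise.

Linear prediction of stationary processes goes back to Kolmogorov \cite{Kolmogorov} and Wiener \cite{Wiener}. Pinsker and Yaglom \cite{Pinsker} treated stationary increments, and Gladyshev \cite{Gladyshev} introduced periodic correlation. Dubovets'ka and Moklyachuk \cite{DM} studied functionals of periodically correlated processes in noise. Luz and Moklyachuk combined the two kinds of non-stationarity, first without noise \cite{LM23} and then with noise \cite{LM24}.

The main result of \cite{LM24}, Theorem~3.1, expresses the optimal estimate and its error through three block Toeplitz operators $\bP$, $\bT$, $\bQ$. Its proof takes a representation of $A\xi$ from \cite{LM23}, solves two infinite systems of relations in turn, and refers to \cite{LMbook} for the existence of $\bP^{-1}$. Substitution of the solution gives the error as two integrals of matrix products. Their reduction to a compact form is a further computation, which is not displayed there.

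We reach the compact form directly. The variable to be estimated splits into its prediction, a part that future observations would reveal, and a part orthogonal to all increments of $\zeta$. The auxiliary function $\vec C$ of \cite{LM24} is the cross-spectral density of the second part. The two terms of the error are the variances of the second and third parts. No result of \cite{LM23,LM24,LMbook} is used, and no spectral density is factorized. Apart from elementary Hilbert space theory and Fourier series, we need only F.~Riesz's factorization of a scalar $H^p$ function.

The tools are classical, and our contribution is their application to this theorem. Projecting first on the whole history of the observations is Wiener's non-causal filtering. The passage to cross-spectral densities is the Hellinger isomorphism of Salehi \cite{Salehi}; Klotz \cite{Klotz} used it for interpolation with a pair of correlated sequences. Duality between a density and its inverse was developed by Nakazi \cite{Nakazi}, Miamee and Pourahmadi \cite{MP}, and Frank and Klotz \cite{FK}; see Kasahara, Pourahmadi and Inoue \cite{KPI} for a finite version. The closest method is that of \cite{FK}. In particular, our proof that $\bP$ is one-to-one is the argument of \cite[Theorem~3.11]{FK}, applied to a scalar function so that the dimension plays no role. It ends with an argument of Neuwirth and Newman \cite{NN}, which we reproduce.

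One hypothesis of \cite{LM24} needs care. Its minimality condition requires the inverse of a trace class operator to have finite trace, which is impossible in infinite dimension. We make no use of this fact. We prove the formulas under a weaker condition, which can be met in both finite and infinite dimension (Remark~\ref{rem:min}).

Section~\ref{sec:seq} describes the generated sequences and the isomorphism. Section~\ref{sec:pred} states the theorem and compares it with \cite{LM24}. Section~\ref{sec:gen} records what remains true without minimality. All proofs are collected in the Appendix.

\section{Periodically correlated increments and generated stationary sequences}\label{sec:seq}

Fix $T>0$ and integers $d,\tau\ge1$, and put $\theta=\tau T$. For a function $x$ on $\mathbb R$ let
\[
x^{(m)}(t)=\sum_{l=0}^m(-1)^l\binom ml x(t-l\theta),\qquad
\|x\|_j^2=\int_{jT}^{(j+1)T}|x(t)|^2dt .
\]
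Let $\xi$ and $\eta$ be measurable processes with locally square integrable paths, and let $\zeta=\xi+\eta$. We assume that $\xi^{(d)}$ and $\eta$ have mean zero and locally integrable variances, and are uncorrelated with each other. We also assume that they are periodically correlated: their covariances do not change when both arguments are shifted by $T$.

Let $\{e_k:k\in K\}$ be a finite or countable orthonormal system in $L_2[0,T)$ whose closed span almost surely contains all the functions $\xi^{(d)}(\cdot+jT)$ and $\eta(\cdot+jT)$. Fix weights $\rho_k\ge1$. The stationary sequence $\vec\eta_j=(\eta_{kj})_{k\in K}$ \emph{generated} by $\eta$ is given by
\[
\eta_{kj}=\rho_k\int_0^T\eta(t+jT)\overline{e_k(t)}\,dt,\qquad j\in\mathbb Z,
\]
and $\vec\xi^{(d)}_j$, $\vec\zeta^{(d)}_j$ are defined in the same way. The setting of \cite{LM24} is the trigonometric basis with $\rho_k=1$.

Vectors lie in $\ell_2(K)$, with inner product $\langle x,y\rangle=x^\top\bar y$ and standard basis $\delta_k$. Let $d\mu=d\lambda/2\pi$ on $[-\pi,\pi)$, and write
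\begin{gather*}
E_{kj}=e^{ij\lambda}\delta_k,\qquad \widehat X(j)=\int e^{-ij\lambda}X\,d\mu,\\
s=(1-e^{-i\lambda\tau})^d,\qquad \chi=s/(i\lambda)^d .
\end{gather*}
We assume that the generated sequences have spectral densities $f$ and $g$, normalized as in \cite{LM24}:
\[
\E\,\xi^{(d)}_{kl}\overline{\xi^{(d)}_{nj}}=\int e^{i(l-j)\lambda}|\chi|^2f_{kn}\,d\mu,\qquad
\E\,\eta_{kl}\overline{\eta_{nj}}=\int e^{i(l-j)\lambda}g_{kn}\,d\mu .
\]
Put
\[
F=|\chi|^2f^\top,\qquad G=g^\top,\qquad W=F+|s|^2G=|\chi|^2(f+\lambda^{2d}g)^\top .
\]
We require these non-negative operators to have integrable operator norms. For $\rho_k=1$ this is automatic, since their traces are integrable.

For $u=\sum_j\vec u_je^{ij\lambda}$ with $\sum_j\|\vec u_j\|<\infty$, let $\eta[u]=\sum_j\vec u_j^{\top}\vec\eta_j$, with convergence in mean square. Define $\xi^{(d)}[u]$ and $\zd[u]$ likewise. Then $\zd[u]=\xi^{(d)}[u]+\eta[su]$, and therefore
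\begin{gather}
\E\,\zd[u]\overline{\zd[w]}=\int\langle Wu,w\rangle\,d\mu,\qquad
\E\,\eta[u]\overline{\zd[w]}=\int\langle \bar sGu,w\rangle\,d\mu,\label{cov}\\
\E\bigl|\zd[u]-\eta[w]\bigr|^2=\int\langle Fu,u\rangle\,d\mu+\int\langle G(w-su),w-su\rangle\,d\mu.\label{var}
\end{gather}
Let $\cH\subset L_2(\Omega)$ be the closed span of all the $\zd_{kj}$, and let $\cH^{0-}$ be the closed span of those with $j<0$.

Let $L_2(W^{-1})$ consist of the functions $X=W^{1/2}x$ with $\int\|x\|^2d\mu<\infty$ and $x(\lambda)\perp\ker W(\lambda)$ almost everywhere. It is a Hilbert space with inner product $[W^{1/2}x,W^{1/2}y]=\int\langle x,y\rangle\,d\mu$. By the Cauchy--Schwarz inequality it is continuously embedded in $L_1$. Put
\[
\cE=\{X\in L_2(W^{-1}):\widehat X(j)=0\text{ for all }j<0\}.
\]

\begin{lemma}[cf.\ \cite{Salehi,FK}]\label{lem:iso}
The rule $S\zd[u]=Wu$ defines a unitary map $S$ of $\cH$ onto $L_2(W^{-1})$. If $S$ is extended by zero on $\cH^\perp$, then
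\begin{equation}\label{coef}
\widehat{S\gamma}(j)=\bigl(\E\,\gamma\,\overline{\zd_{kj}}\,\bigr)_{k\in K},\qquad \gamma\in L_2(\Omega),\ j\in\mathbb Z .
\end{equation}
In particular, $S$ maps $\cH\ominus\cH^{0-}$ onto $\cE$.
\end{lemma}

Suppose that $W(\lambda)$ has a bounded inverse almost everywhere. Then $u\mapsto Wu$ is an isometry of $L_2(W)=\{u:\int\langle Wu,u\rangle\,d\mu<\infty\}$ onto $L_2(W^{-1})$. So $\zd[u]=S^{-1}(Wu)$ extends $\zd[\,\cdot\,]$ by continuity to all of $L_2(W)$. Identity \eqref{var} persists for $u\in L_2(W)$, because $F\le W$ and $|s|^2G\le W$. This extension is the stochastic integral $\int(\chi u)^\top d\vec Z$, where $\vec Z$ is the spectral process in $\vec\zeta^{(d)}_j=\int e^{ij\lambda}\chi\,d\vec Z$. Thus the \emph{spectral characteristic} of $\gamma\in\cH$ is $\chi W^{-1}S\gamma$.

\section{Prediction by Hilbert space projection}\label{sec:pred}

For a function $a$ on $[0,\infty)$ put
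\[
b(t)=\sum_{n\ge0}\binom{n+d-1}{d-1}a(t+n\theta)\quad(t\ge0),\qquad b(t)=0\quad(t<0).
\]
We assume that the series converges, almost everywhere or locally in $L_2$, and that
\begin{equation}\label{sum}
\sum_{j\ge0}\bigl(\|a\|_j+\|b\|_j\bigr)<\infty .
\end{equation}
Let $\vec a_j$ have the entries $\rho_k^{-1}\int_0^Ta(t+jT)e_k(t)\,dt$, so that $\|\vec a_j\|\le\|a\|_j$. Define $\vec b_j$ from $b$ in the same way, and put
\begin{gather*}
\vec A=\sum_{j\ge0}\vec a_je^{ij\lambda},\qquad
\vec B=\sum_{j\ge0}\vec b_je^{ij\lambda},\qquad \vec A_\tau=\bar s\vec A,\\
v(t)=\sum_{l=0}^d(-1)^l\binom dl b(t+l\theta),\qquad
V\zeta=\int_{-d\theta}^0v(t)\zeta(t)\,dt .
\end{gather*}

Since $\xi$ may grow, the integral $A\xi$ needs a definition. Take a smooth $\phi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $A\xi$ be the limit in probability of $\int_0^\infty\phi(\epsilon t)a(t)\xi(t)\,dt$ as $\epsilon\downarrow0$. These integrals are averages of the partial integrals $\int_0^Ra\xi\,dt$ over $1/\epsilon\le R\le2/\epsilon$. Hence $A\xi$ is the usual improper integral whenever that converges almost surely or in mean square.

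\begin{lemma}[cf.\ {\cite[Lemmas 3.1 and 3.2]{LM24}}]\label{lem:red}
Under condition \eqref{sum} the limit $A\xi$ exists, and
\[
A\xi=U-V\zeta,\qquad\text{where}\quad U=\zd[\vec B]-\eta[\vec A].
\]
\end{lemma}

The variable $V\zeta$ is observed. As in \cite{LM24}, the \emph{linear estimates} of $A\xi$ from $\zeta(t)$, $t<0$, are the variables $\gamma-V\zeta$ with $\gamma\in\cH^{0-}$. The optimal estimate and its mean square error are therefore
\[
\widehat A\xi=U_0-V\zeta,\qquad \Delta=\E|U-U_0|^2,
\]
where $U_0$ is the projection of $U$ on $\cH^{0-}$.

Our \emph{minimality condition} is that $W(\lambda)$ has a bounded inverse almost everywhere and
\begin{equation}\label{min}
\int\|W^{-1}\|\,d\mu<\infty .
\end{equation}

The block Toeplitz matrix with symbol $M$ has the entries $\widehat M(l-j)$, $l,j\ge0$. It maps the coefficients of a polynomial $X=\sum_{j\ge0}\vec x_je^{ij\lambda}$ to the sequence $(\widehat{MX}(l))_{l\ge0}$, and its quadratic form is $\int\langle MX,X\rangle\,d\mu$. As usual for unbounded symbols, these two expressions define the operator and its form on non-polynomial $X$. Let $\bP$, $\bT$, $\bQ$ have the symbols
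\[
W^{-1},\qquad W^{-1}G,\qquad GW^{-1}F,
\]
respectively. The domain of $\bP$ is $\cE$, a function being identified with its sequence of coefficients. Denote the coefficient sequences of $\vec A$, $\vec A_\tau$, $\vec B$ by $\ba$, $\ba^\tau$, $\mathbf b$.

\begin{thm}\label{thm:main}
Let $\xi$ and $\eta$ be as in Section~\ref{sec:seq}, and let \eqref{sum} and \eqref{min} hold. Then $\bP$ is one-to-one, and the sequence $\br=\mathbf b-\bT\ba^\tau$ is well defined and lies in its range. Let $\vec C\in\cE$ be the function with coefficients $\bP^{-1}\br$. The optimal linear estimate of $A\xi$ is
$\widehat A\xi=\int\vec h^\top d\vec Z-V\zeta$, where
\begin{equation}\label{h}
\vec h^\top=\chi\vec B^\top-\bar\chi^{-1}\bigl(\vec A_\tau^\top g+\vec C^\top\bigr)(f+\lambda^{2d}g)^{-1}.
\end{equation}
With $\vec C^f=G\vec A_\tau+\vec C$ and $\vec C^g=F\vec A-s\vec C$, its mean square error is
\begin{align}
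\Delta&=\langle\br,\bP^{-1}\br\rangle+\langle\bQ\ba,\ba\rangle\label{err1}\\
&=\int\langle FW^{-1}\vec C^f,W^{-1}\vec C^f\rangle\,d\mu
+\int\langle GW^{-1}\vec C^g,W^{-1}\vec C^g\rangle\,d\mu.\label{err2}
\end{align}
Here $\langle\br,\bP^{-1}\br\rangle$ is the value of the form of $\bP$ at $\bP^{-1}\br$.
\end{thm}

The quantities involving $\bP^{-1}$ can be computed from the matrix entries alone.

\begin{cor}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}, let $\bP_n$ and $\br_n$ be the sections of $\bP$ and $\br$ on finite index sets increasing to $K\times\{0,1,\dots\}$. Then $\bP_n^{-1}\br_n\to\bP^{-1}\br$ entrywise, and $\langle\br_n,\bP_n^{-1}\br_n\rangle\to\langle\br,\bP^{-1}\br\rangle$. If the matrix of $\bP$ is bounded and boundedly invertible on $\ell_2$, then $\bP^{-1}\br$ and $\langle\br,\bP^{-1}\br\rangle$ have their ordinary $\ell_2$ meaning.
\end{cor}

\begin{remark}
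Theorem~\ref{thm:main} contains Theorem~3.1 of \cite{LM24}. Take the trigonometric basis and $\rho_k=1$. Then $\mathbf b$ is the sequence denoted there by $D^\tau\ba$. With $p=f+\lambda^{2d}g$, our three symbols are
\[
|\chi|^{-2}(p^{-1})^\top,\qquad |\chi|^{-2}(gp^{-1})^\top,\qquad (fp^{-1}g)^\top,
\]
which are those of $\bP_\tau$, $\bT_\tau$, $\bQ$ in \cite{LM24}. Since $\ba$ and $\ba^\tau$ are summable, $\bT\ba^\tau$ and $\langle\bQ\ba,\ba\rangle$ are ordinary matrix products whenever the symbols are integrable. Formula \eqref{err2} is the integral formula of \cite{LM24}, where the misprints $4n$ and $f^0$ should read $4d$ and $f$. The hypotheses there are
\[
\sum_{j\ge0}(j+1)\bigl(\|\vec a_j\|+\|\vec b_j\|\bigr)<\infty,\qquad \int\operatorname{Tr}W^{-1}\,d\mu<\infty,
\]
and they imply \eqref{sum} and \eqref{min}.
\end{remark}

\begin{remark}\label{rem:min}
For finite $K$, condition \eqref{min} is equivalent to the trace condition. For infinite $K$ and $\rho_k=1$, the operator $W(\lambda)$ is compact, so neither condition holds. This is why we allow weights. For example, let $\xi^{(d)}$ and $\eta$ consist of independent Brownian bridges on the intervals $[jT,(j+1)T]$. Take $e_k(t)=\sqrt{2/T}\sin(k\pi t/T)$ and $\rho_k=k$, $k\ge1$. Then $F=G=(T/\pi)^2I$, and \eqref{min} holds in infinite dimension.
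\end{remark}

\section{Prediction without the minimality condition}\label{sec:gen}

When \eqref{min} fails, the entries of $\bP$ need not exist. The first step in the proof of Theorem~\ref{thm:main} does not involve them, and it gives the following statement. It applies in particular to the unweighted trigonometric coordinates.

\begin{thm}\label{thm:gen}
Let $\xi$ and $\eta$ be as in Section~\ref{sec:seq}, and let \eqref{sum} hold. Then $G\vec A_\tau\in L_2(W^{-1})$. If $\vec C$ is the orthogonal projection of $W\vec B-G\vec A_\tau$ on $\cE$, then the optimal linear estimate $U_0-V\zeta$ and its error are given by
\begin{gather}
SU_0=W\vec B-G\vec A_\tau-\vec C,\label{gen1}\\
\Delta=[\vec C,\vec C]+\int\langle G\vec A,\vec A\rangle\,d\mu-[G\vec A_\tau,G\vec A_\tau].\label{gen2}
\end{gather}
\end{thm}

\section*{Conclusions}

For known spectral densities, the prediction formulas of \cite{LM24} describe one orthogonal projection in the space of cross-spectral densities. The term $\langle\bQ\ba,\ba\rangle$ is the error that would remain if all increments of $\zeta$ were available. The term $\langle\br,\bP^{-1}\br\rangle$ is the additional error caused by using only the past. The minimality condition serves only to write this projection in terms of $W^{-1}$ and Toeplitz matrices. The factorization and minimax results of \cite{LM24} are not treated here.

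\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:iso}}]
By definition, $[X,Wu]=\int\langle X,u\rangle\,d\mu$ for bounded $u$. By \eqref{cov}, $S$ therefore preserves inner products, and it extends to an isometry on $\cH$. Moreover, $[X,WE_{kj}]$ is the $k$th entry of $\widehat X(j)$. So a function orthogonal to the range of $S$ vanishes, and the choice $X=S\gamma$ gives \eqref{coef}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:red}}]
Since $(1-z)^d\sum_n\binom{n+d-1}{d-1}z^n=1$, we have $v=a$ on $[0,\infty)$. Also $v=0$ to the left of $-d\theta$. With $\phi_\epsilon(t)=\phi(\epsilon t)$, a change of variables and the Leibniz rule for differences give
\begin{align*}
\int_0^\infty a\phi_\epsilon\zeta\,dt+V\zeta&=\int_0^\infty b\,(\phi_\epsilon\zeta)^{(d)}dt\\
&=\sum_{m=0}^d\binom dm\int_0^\infty b(t)\,\phi_\epsilon^{(m)}(t)\,\zeta^{(d-m)}(t-m\theta)\,dt .
\end{align*}
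For $m\ge1$ the difference $\phi_\epsilon^{(m)}$ is $O(\epsilon^m)$ and vanishes outside $[1/\epsilon,\,2/\epsilon+d\theta]$. Let $\Omega_n=\{\int_{-d\theta}^0|\zeta|^2dt\le n\}$. The numbers $\E\|\zd\|_j$ are bounded, so $m$ successive summations give $\E\,1_{\Omega_n}\|\zeta^{(d-m)}\|_j=O(j^m)$ as $j\to\infty$. Thus the norm of the $m$th term in $L_1(\Omega_n)$ is at most a constant times the tail $\sum_{j\ge1/(\epsilon T)-1}\|b\|_j$. As $n$ is arbitrary, this term tends to zero in probability.

By \eqref{sum}, the integrals $\int_0^\infty b\zd\,dt$ and $\int_0^\infty a\eta\,dt$ converge absolutely almost surely. Since $\xi=\zeta-\eta$, it follows that
\[
A\xi+V\zeta=\int_0^\infty b\zd\,dt-\int_0^\infty a\eta\,dt .
\]
Parseval's identity on each interval $[jT,(j+1)T)$ turns the right side into $U$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{thm:main} and \ref{thm:gen}}]
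\emph{Step 1: the decomposition.} Write
\[
U=U_0+U_1+U_2,\qquad U_0\in\cH^{0-},\quad U_1\in\cH\ominus\cH^{0-},\quad U_2\perp\cH .
\]
By \eqref{cov} and \eqref{coef}, the integrable functions $S\eta[\vec A]$ and $G\vec A_\tau$ have the same Fourier coefficients, so they are equal. Hence
\[
SU_0+SU_1=SU=W\vec B-G\vec A_\tau .
\]
By Lemma~\ref{lem:iso}, $\vec C:=SU_1$ is the projection of this function on $\cE$, which proves \eqref{gen1}. Next, $\Delta=\E|U_1|^2+\E|U_2|^2$, and $-U_2$ is the component of $\eta[\vec A]$ orthogonal to $\cH$. The theorem of Pythagoras gives \eqref{gen2}. This proves Theorem~\ref{thm:gen}.

\emph{Step 2: the formulas.} Now assume \eqref{min}. Then $E_{kj}\in\cE$ for $j\ge0$. For $X=W^{1/2}x\in L_2(W^{-1})$, the function $W^{-1}X=W^{-1/2}x$ is integrable, and $[X,E_{kj}]$ is the $k$th entry of its $j$th Fourier coefficient. Thus the equalities
\[
[\vec C,E_{kj}]=[W\vec B-G\vec A_\tau,E_{kj}],\qquad k\in K,\ j\ge0,
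\]
say exactly that $\bP\vec C=\br$. Multiplying \eqref{gen1} by $\chi W^{-1}$ and transposing gives \eqref{h}. Formula \eqref{gen2} is \eqref{err1}, because $G-|s|^2GW^{-1}G=GW^{-1}F$. Finally, $U-U_0=\zd[u]-\eta[\vec A]$ with $u=W^{-1}\vec C^f$. Since $\vec A-su=W^{-1}\vec C^g$, identity \eqref{var} is \eqref{err2}.

\emph{Step 3: $\bP$ is one-to-one} (after \cite{FK,NN}). Let $X\in\cE$ and $\bP X=0$. The integrable functions $X$ and $Y=\overline{W^{-1}X}$ have only frequencies $j\ge0$ and $j>0$, respectively. Extend them analytically to the unit disc by their Poisson integrals, and put $\varphi=X^\top Y$. Then $\varphi(0)=0$, and $\varphi\in H^{1/2}$ because $|\varphi|^{1/2}\le\|X\|+\|Y\|$. On the circle, $\varphi=\langle X,W^{-1}X\rangle\ge0$.

By F.~Riesz's theorem \cite[Chapter~2]{Duren}, a nonzero function in $H^p$, $p>0$, is a Blaschke product times a zero-free function in $H^p$. So if $\varphi\not\equiv0$, then $\varphi=\beta\psi^2$, where $\beta$ is a Blaschke product with $\beta(0)=0$ and $\psi\in H^1$ is zero-free. On the circle, $\varphi=|\varphi|$ becomes $\beta\psi=\bar\psi$. The left side has only positive frequencies and the right side has none. Hence $\psi=0$, a contradiction. Therefore $\varphi\equiv0$, and $X=0$.
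\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
The functions $E_{kj}$, $j\ge0$, are linearly independent, and the entries of $\bP$ are their inner products. So the polynomial $\vec C_n$ with coefficients $\bP_n^{-1}\br_n$ is the projection of $\vec C$ on the span of the corresponding $E_{kj}$, and $[\vec C_n,\vec C_n]=\langle\br_n,\bP_n^{-1}\br_n\rangle$. Step~3 says that the span of all these functions is dense in $\cE$. Hence $\vec C_n\to\vec C$ in $\cE$, and so in $L_1$, which gives both limits. If the matrix is bounded and boundedly invertible on $\ell_2$, then the norms of $\cE$ and $\ell_2$ are equivalent on this dense span, and the two spaces coincide.
\end{proof}

\end{document}
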